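# The Price of Affine Feedback under Ellipsoidal Uncertainty: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust trajectory optimization for swarms is made tractable by restricting each agent to affine feedback on its own disturbances. We determine how much robustness this restriction gives up when the whole disturbance sequence lies in an ellipsoid. Suppose that some causal policy, possibly nonlinear and centralized, keeps every agent in a symmetric convex tube around its nominal trajectory. For energy-bounded disturbances, memoryless local linear feedback keeps an agent with $n$ states in the same tube once the uncertainty radius is divided by $\sqrt{31n}$. A factor $\sqrt{n/2}$ can be necessary. For an arbitrary ellipsoid, with any correlation across time and with noisy, delayed or preview measurements, affine feedback loses a factor $O(\sqrt n\log 2n)$. The bounds do not depend on the horizon, the dynamics, or the numbers of agents, inputs and constraints. The first bound also extends to mixed deterministic and Gaussian disturbances.

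## I. Introduction

A swarm operating among obstacles needs a nominal plan and feedback that holds each agent near that plan. Abdul, Saravanos and Theodorou [1] compute both at scale. Each agent's disturbance sequence lies in one ellipsoid over the whole horizon, and its input is affine in its own purified states. Collisions are excluded by separating boxes centered on the nominal positions. The control parameterization comes from adjustable robust optimization [2]–[5].

When such a design problem is infeasible, the mission may be impossible, or the policy class may be too small. The uncertainty has dimension $D$ proportional to the horizon, and superposing the responses of a nonlinear policy to $D$ basis vectors only gives an affine policy within a factor $\sqrt D$ in radius. This leaves open whether affine feedback becomes arbitrarily conservative on long missions or fine time grids.

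Affine policies are exactly optimal for scalar systems with interval disturbances [6] and for certain structured distributionally robust problems [7]. For covering problems, approximation ratios are known for affine [8] and piecewise affine [9], [10] policies. On Euclidean balls these ratios grow polynomially with the dimension of the uncertainty.

In control theory, nonlinear controllers cannot improve the energy-to-energy gain of a linear plant [11], but they can improve its peak-to-peak gain [12]. The optimal regulator for a quadratic cost under a disturbance energy budget is nonlinear [13]. Tube constraints under an energy budget lead to the energy-to-peak problem, whose standard solution optimizes over linear controllers [14]. To our knowledge, no horizon-independent comparison with nonlinear controllers has been published for this problem, or for general ellipsoids.

The contributions are as follows.

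1. For energy-bounded disturbances, the worst-case loss of affine feedback in uncertainty radius is $\Theta(\sqrt n)$, uniformly in the horizon. This holds for state and output feedback.
2. For every ellipsoid and every sequence of linear measurements, the loss is $O(\sqrt n\log 2n)$. Here $n$ is the order of the plant alone, and the disturbance may have unbounded memory.
3. These results give guarantees for the box reformulation of [1] and for mixed disturbances.

The proofs rest on two new tools: a trace inequality proved with a spectral potential, and a construction of tight frames with small weighted $\ell_1$ norms.

***Organization of Paper:*** Section II states the problem and the main theorems. Section III reduces them to a least-squares estimate. Sections IV and V treat white and arbitrary ellipsoids, and Section VI treats mixed disturbances. Section VII covers swarms and lower bounds. The two main tools are proved in the Appendix.

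***Notations:*** The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $d$-th largest singular value is $\sigma_d$, which is zero if $d$ exceeds the rank. Orthogonal projection onto $\mathcal H$ is $P_{\mathcal H}$, and $\ominus$ denotes the relative orthogonal complement. A finite family $\{f\}\subset\mathcal H$ is a *tight frame* of $\mathcal H$ if $\sum ff^{\mathsf T}=P_{\mathcal H}$.

## II. Problem Statement

We consider one agent and return to the swarm in Section VII.

### A. Problem Setup

*1) Dynamics and uncertainty:* The state $x_k\in\mathbb R^n$, $0\le k\le T$, satisfies

$$x_0=\bar x_0+G_0z,\qquad x_{k+1}=A_kx_k+B_ku_k+G_{k+1}z,\qquad |z|^2\le\tau,\tag{1}$$

where $z\in\mathbb R^D$ and all matrices are arbitrary. We call $\tau$ the *uncertainty level*, so the radius is $\sqrt\tau$. The sets $\{\Gamma z:z^{\mathsf T}Sz\le\tau\}$ of [1] are covered by absorbing $\Gamma S^{-1/2}$ into the $G_k$.

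*2) Information:* At time $k$ the agent receives $v_k=V_kz$. A *causal policy* is any sequence of maps $u_k=\pi_k(v_0,\dots,v_k)$, with no regularity assumed. The purified states of [1] have this form. So does any linear measurement of the state and disturbance, after the known effects of $\bar x_0$ and past inputs are subtracted [3].

Let $\mathcal F_k$ be the span of the rows of $V_0,\dots,V_k$. Two special cases will be useful.

- The agent has *full information* if the rows of $G_k$ lie in $\mathcal F_k$ for all $k$. This holds for purified state feedback.
- The uncertainty is *white* if the rows of $G_l$ are orthogonal to $\mathcal F_k$ whenever $l>k$. This holds when the budget is a sum of separate quadratic terms for each stage and the sensors have no preview.

Both hold for the choice $\Gamma=S=I$ used in the experiments of [1].

*3) Tubes:* Fix a disturbance-free trajectory $(\bar x_k,\bar u_k)$ and put $w_k=(x_k-\bar x_k,u_k-\bar u_k)$. The terminal input $u_T$ may be absent. A *tube* is a sequence of closed convex sets $\mathcal Z_k=-\mathcal Z_k$ with nonempty interiors. The sets may be unbounded. Their polars $\mathcal Z_k^\circ$ are compact.

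### B. Problem Formulation

A policy is *safe at level $\tau$* if $w_k\in\mathcal Z_k$ for all $k$ and all $|z|^2\le\tau$.

**Problem 1.** Let $\tau^\star$ and $\tau_{\rm aff}$ be the suprema of the safe levels over causal policies and over affine causal policies. How large can $\tau^\star/\tau_{\rm aff}$ be?

**Theorem 1 (White uncertainty).** *Suppose that the uncertainty is white and that a causal policy is safe at level $\tau$. Then an affine policy is safe at level $\tau/(125n)$. With full information, a memoryless policy $u_k=\bar u_k+K_k(x_k-\bar x_k)$ is safe at level $\tau/(31n)$.*

**Theorem 2 (Arbitrary ellipsoids).** *For arbitrary $G_k$ and $V_k$, if a causal policy is safe at level $\tau$, then an affine policy is safe at level*

$$\frac{\tau}{4100\,n\log_2^2(2n)}.$$

The affine policies in both theorems follow the given nominal trajectory when $z=0$.

**Theorem 3 (Lower bound).** *For every $n$, the supremum of $\tau^\star/\tau_{\rm aff}$ is at least $n/2$, even over single-input systems with white uncertainty and full information.*

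## III. Reformulation as a Least-Squares Problem

Rescale the $G_k$ so that a given causal policy $\pi$ is safe at level $1$. Put $\alpha=1$ under full information and $\alpha=2$ otherwise.

*1) Linear policies:* Choose an orthonormal basis $\{e_\nu\}$ of $\mathbb R^D$ adapted to $\mathcal F_0\subset\dots\subset\mathcal F_T$. Let $t(\nu)$ be the first $k$ with $e_\nu\in\mathcal F_k$, or $T+1$ if there is none. A linear policy for the deviation amounts to choosing, for each $\nu$, a response $w^\nu$ to $e_\nu$ whose input part vanishes before $t(\nu)$. For any vector $a$,

$$\max_{|z|\le1}(a^{\mathsf T}w_k)^2=\sum_{t(\nu)>k}(a^{\mathsf T}w_k^\nu)^2+\varphi_{k,a},\qquad \varphi_{k,a}:=\sum_{t(\nu)\le k}(a^{\mathsf T}w^\nu_k)^2.\tag{2}$$

Let $\hat w(z)$ be the deviation when $u=\bar u$. If $z\perp\mathcal F_k$, then $\pi$ applies the same inputs through time $k$ under $z$ and $-z$. Taking half the difference of the two trajectories gives

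$$\hat w_k(z)\in\mathcal Z_k\qquad(z\perp\mathcal F_k,\ |z|\le1).\tag{3}$$

Under full information this vector is zero. Hence, for $a\in\mathcal Z_k^\circ$, the first sum in (2) is at most $\alpha-1$.

*2) Weighted outputs:* Take nonempty finite sets $\mathcal A_k\subset\mathcal Z_k^\circ$ and weights $\lambda_{k,a}>0$, $a\in\mathcal A_k$, with $\sum_{k,a}\lambda_{k,a}=1$. Put $\lambda_k=\sum_a\lambda_{k,a}$. The *output* of $w_k$ is

$$y_k=\big(\sqrt{\lambda_{k,a}}\,a^{\mathsf T}w_k\big)_{a\in\mathcal A_k}.$$

Thus $w_k\in\mathcal Z_k$ implies $|y_k|\le\sqrt{\lambda_k}$. Let $\mathcal Y_k$ be the range of this output map. On $\mathcal Y=\bigoplus_k\mathcal Y_k$ define

$$N(f)=\sum_k\sqrt{\lambda_k}\,|f_k|.$$

Let $R_j$ be the projection of $\mathcal Y$ that deletes all times before $j$.

Consider the outputs on $[j,T]$ of disturbance-free deviations with arbitrary inputs. Let $\mathcal U_j$ be the space of those starting from zero state at time $j$, and $\mathcal X_j$ the space of those starting from any state. Put

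$$\mathcal H_j=\mathcal X_j\ominus\mathcal U_j,\qquad \mathcal N_j=R_j\mathcal Y\ominus\mathcal X_j.$$

All these spaces are zero for $j=T+1$. The inclusions $\mathcal U_{j+1}\subset\mathcal U_j$ and $R_{j+1}\mathcal X_j\subset\mathcal X_{j+1}$ give the last two of the relations

$$\dim\mathcal H_j\le n,\qquad R_{j+1}\mathcal H_j\subset\mathcal H_{j+1},\qquad \mathcal N_{j+1}\subset\mathcal N_j.\tag{4}$$

Let $g_\nu$ be the output of $\hat w(e_\nu)$ with the times before $t(\nu)$ deleted. Set $c_\nu=P_{\mathcal H_{t(\nu)}}g_\nu$ and $c'_\nu=P_{\mathcal N_{t(\nu)}}g_\nu$. A linear policy can add any element of $\mathcal U_{t(\nu)}$ to $g_\nu$, independently for each $\nu$. Therefore

$$J:=\min_{\text{linear policies}}\sum_{k,a}\lambda_{k,a}\varphi_{k,a}=\sum_\nu|c_\nu|^2+\sum_\nu|c'_\nu|^2.\tag{5}$$

**Proposition 1.** *If $J\le M$ for every choice of the sets $\mathcal A_k$ and weights, then a linear policy is safe at level $1/M'$ for each $M'>M+\alpha-1$.*

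*Proof.* Fix $\eta>0$. Choose $\mathcal A_k$ so that $\max_{a\in\mathcal A_k}|a^{\mathsf T}w|\le1$ implies $w\in(1+\eta)\mathcal Z_k$. This is possible by polytopal approximation of $\mathcal Z_k^\circ$.

Each $\varphi_{k,a}$ is nonnegative and convex in the policy. If no policy makes all of them less than $M+\eta$, separation gives nonnegative weights of sum one with $\sum\lambda_{k,a}\varphi_{k,a}\ge M+\eta$ for every policy. Mixing in a small multiple of the uniform weights contradicts $J\le M$.

By (2), some linear policy is therefore safe at level $(1+\eta)^{-2}(M+\eta+\alpha-1)^{-1}$. Take $\eta$ small. ∎

The next proposition contains all that we need from the nonlinear policy.

**Proposition 2.** *For every $j$ and $f\in\mathcal H_j\oplus\mathcal N_j$,*

$$\sum_{t(\nu)\ge j}\langle g_\nu,f\rangle^2\le\alpha^2N(f)^2.\tag{6}$$

*Proof.* Take a unit vector $z=\sum_{t(\nu)\ge j}z_\nu e_\nu$. The inputs of $\pi$ under $z$ and $-z$ agree before time $j$. Half the difference of the two trajectories lies in the tube. It equals $\hat w(z)$ plus a response to inputs supported on $[j,T]$.

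At each time $k$, subtract $\hat w_k(z-P_{\mathcal F_k}z)$. By (3), the result lies in $\alpha\mathcal Z_k$. Its output is $y=\sum z_\nu g_\nu+y'$ with $y'\in\mathcal U_j$. Hence

$$\sum z_\nu\langle g_\nu,f\rangle=\langle y,f\rangle\le\alpha N(f).$$

Maximize over $z$. ∎

## IV. White Uncertainty

Inequality (6) tests one direction at a time, whereas (5) adds the effects of all disturbance directions over the whole horizon. The following trace inequality passes from one to the other at a cost linear in $n$.

**Proposition 3.** *Let the spaces $\mathcal H_j$ satisfy (4), and let $b_\nu\in\mathcal H_{t(\nu)}$. If $\sum_{t(\nu)\ge j}\langle b_\nu,f\rangle^2\le N(f)^2$ for all $j$ and $f\in\mathcal H_j$, then*

$$\sum_\nu|b_\nu|^2\le\kappa n,\qquad\kappa=4\sqrt6\,\pi<30.8.$$

*Proof.* See Appendix A. ∎

For $f\in\mathcal H_j$ and $t(\nu)\ge j$, we have $R_{t(\nu)}f\in\mathcal H_{t(\nu)}$, so $\langle g_\nu,f\rangle=\langle c_\nu,f\rangle$. Propositions 2 and 3 give, for every ellipsoid,

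$$\sum_\nu|c_\nu|^2\le\alpha^2\kappa n.\tag{7}$$

*Proof of Theorem 1.* Whiteness gives $G_le_\nu=0$ for $l>t(\nu)$. Thus $g_\nu\in\mathcal X_{t(\nu)}$ and $c'_\nu=0$. Proposition 1 now gives both safe levels, since $4\kappa n+1<125n$ and $\kappa n<31n$.

It remains to remove the memory under full information. We use a regression argument familiar from covariance steering. Let $W_k=[X_k;U_k]$ have columns $w_k^\nu$, split into state and input rows. Put $K_k=U_kX_k^\dagger$. Then $[I;K_k]X_k=W_kX_k^\dagger X_k$, so

$$[I;K_k]X_kX_k^{\mathsf T}[I;K_k]^{\mathsf T}\preceq W_kW_k^{\mathsf T}.$$

In the basis $\{e_\nu\}$, the nonzero columns of $W_k$ have $t(\nu)\le k$, and those of $G_{k+1}$ have $t(\nu)=k+1$. Hence

$$X_{k+1}X_{k+1}^{\mathsf T}=[A_k\ B_k]W_kW_k^{\mathsf T}[A_k\ B_k]^{\mathsf T}+G_{k+1}G_{k+1}^{\mathsf T}.$$

The response $W'_k$ of the memoryless policy obeys the same identity and has the same initial state. Induction gives $W'_kW_k'^{\mathsf T}\preceq W_kW_k^{\mathsf T}$. Its reachable ellipsoids therefore lie inside those of the original linear policy. ∎

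## V. Arbitrary Ellipsoids

With correlation across time, one observation can reveal a disturbance that continues for the rest of the mission. This produces the terms $c'_\nu$. Adding a disturbance model to the state would make $n$ grow with the horizon, so we bound these terms directly.

**Proposition 4.** *The space $\mathcal N_0$ has a tight frame $\{f\}$ with*

$$\sum_fN(f)^2\le984\,n\log_2^2(2n).$$

*Proof.* See Appendix B. ∎

The bound does not involve $\dim\mathcal N_0$, which can be of order $nT$.

*Proof of Theorem 2.* Use $\mathcal N_{t(\nu)}\subset\mathcal N_0$, and apply (6) with $j=0$ to each frame vector:

$$\sum_\nu|c'_\nu|^2\le\sum_\nu|P_{\mathcal N_0}g_\nu|^2=\sum_f\sum_\nu\langle g_\nu,f\rangle^2\le984\,\alpha^2n\log_2^2(2n).$$

Together with (7), this gives $J+1\le4061\,n\log_2^2(2n)$. Apply Proposition 1. ∎

## VI. Extension to the Mixed Disturbance Case

Add a centered Gaussian vector $\omega_k$ to the equation for $x_k$ in (1), independently across $k$. The competing policy may observe $\omega_0,\dots,\omega_k$ separately from $v_0,\dots,v_k$. Write $\|\cdot\|_k$ for the gauge of $\mathcal Z_k$.

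**Proposition 5.** *Assume white uncertainty and full information. Suppose that a causal policy with integrable inputs has $\mathbb E\|w_k\|_k^2\le1$ for all $k$ and $|z|^2\le\tau$. Then a memoryless linear feedback on $x_k-\bar x_k$ satisfies*

$$\max_{|z|^2\le\tau}\mathbb E(a^{\mathsf T}w_k)^2\le32n\qquad\text{for all }k\text{ and }a\in\mathcal Z_k^\circ.$$

*In particular, for $s\ge0$ and every such $z$, the probability that $a^{\mathsf T}w_k>\sqrt{32n(1+s^2)}$ is at most $1-\Phi(s)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Normalize $\tau=1$. The mean of the policy over $\omega$ is safe by Jensen's inequality, so (7) holds with $\alpha=1$.

Write each $\omega_k$ in terms of independent standard normal coordinates $\xi_\mu$, with $t(\mu)=k$. Define $g_\mu$ and $c_\mu$ as before. At $z=0$ the output satisfies $\mathbb E|y|^2\le1$. The $j$-th increment of the martingale $\mathbb E[y\mid\omega_0,\dots,\omega_j]$ lies in $\sum_{t(\mu)=j}\xi_\mu g_\mu+\mathcal U_j$. Orthogonality of the increments gives $\sum_\mu|c_\mu|^2\le1$.

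With both families of coordinates included, $J\le\kappa n+1<32n$. The proofs of Proposition 1 and Theorem 1 then give memoryless feedback with

$$\sum_\nu(a^{\mathsf T}w_k^\nu)^2+\sum_\mu(a^{\mathsf T}w_k^\mu)^2\le32n.$$

The two sums are the largest squared mean and the variance of the Gaussian variable $a^{\mathsf T}w_k$. Cauchy–Schwarz gives the probability bound. ∎

## VII. Consequences for Swarms and Tightness

*1) Swarms:* Give each agent $i$ its own system (1) of order $n_i$, its own ellipsoid and its own tube. A *centralized policy* may use the measurements of all agents.

**Proposition 6.** *Suppose that a centralized causal policy keeps every agent in its tube at levels $\tau^i$. Then local affine policies do so at levels $\tau^i/(4100\,n_i\log_2^2(2n_i))$, with the same nominal trajectories. Under white uncertainty and full information, memoryless local policies do so at levels $\tau^i/(31n_i)$.*

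*Proof.* Setting the other agents' disturbances to zero gives a safe causal policy for agent $i$ alone. Apply Theorem 2 or Theorem 1. ∎

In [1] the tubes are position boxes with half-width vectors $\mu_k^i$. The nominal positions satisfy separation conditions such as

$$|\bar p_k^i-\bar p_k^j|\ge c_{ij}+|\mu_k^i+\mu_k^j|.$$

The second-order cone constraints that link the gains to $\mu_k^i$ state exactly that the agent stays in its boxes. Thus, whenever any causal controller maintains such boxes with positive half-widths, those cone constraints are feasible at the reduced levels, using the full feedback history.

**Remark 1.** For polyhedral tubes, (2) shows that $\tau_{\rm aff}$ is computed by a second-order cone program. Theorems 1 and 2 turn its value into an upper bound on the uncertainty level that any causal controller can withstand in that tube.

*2) Lower bound:* The construction is a control version of the classical lower bound for the projection constant of Euclidean space [15].

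*Proof of Theorem 3.* Let $T=2^n$, and let $s_0,\dots,s_{T-1}$ list $\{\pm1\}^n$. Take zero nominal trajectory, observed initial state $x_0=z\in\mathbb R^n$, and

$$x_{k+1}=x_k+B_ku_k,\qquad B_k=\sqrt2\,s_k/T.$$

Require $|u_k|\le1$ and $|x_T|\le\epsilon$.

Szarek's inequality [16] states that $2^{-n}\sum_s|s^{\mathsf T}p|\ge|p|/\sqrt2$ for all $p$. Hence the set $\{\sum B_ku_k:|u_k|\le1\}$ contains the unit ball, and $\tau^\star\ge1$.

If an affine policy with linear parts $q_k^{\mathsf T}z$ is safe at level $\rho^2$, then

$$\rho|q_k|\le1,\qquad \rho\Big\|I+\sum_kB_kq_k^{\mathsf T}\Big\|\le\epsilon.$$

Taking traces gives $\rho n\le n\epsilon+\sqrt{2n}$. Thus $\tau_{\rm aff}\le(\epsilon+\sqrt{2/n})^2$. Let $\epsilon\to0$. ∎

**Remark 2.** Symmetry of the tube cannot be dropped, as a standard type of covering example shows (compare [9], [10]). Take two observed states $a_k=z_k$ and $b_{k+1}=b_k+u_k$, with $b_0=0$. Require $u_k\ge|a_k|$ for $k<T$, and $b_T\le\sqrt T$. The policy $u_k=|a_k|$ works at level $1$. An affine policy that works at level $\tau$ must have $u_k\ge\sqrt\tau$ at $z=0$, by averaging over $z=\pm\sqrt\tau e_k$. This forces $\tau\le1/T$.

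## VIII. Conclusion

For symmetric tubes and white ellipsoidal uncertainty, the worst-case price of affine feedback in uncertainty radius is $\Theta(\sqrt n)$. Arbitrary correlation across time costs at most one further logarithm of $n$. Neither the horizon nor the size of the swarm enters these bounds.

We do not know whether the logarithm is necessary. The constants have not been optimized, and the elementary factor $\sqrt D$ is smaller for short horizons. The comparison concerns controllers that keep agents in individual tubes, and does not cover controllers that choose different routes in response to the disturbance.

## Appendix

### A. Proof of Proposition 3

For a sequence $f$ supported on times $k\ge j$, define

$$(D_jf)_k=s_{jk}f_k,\qquad s_{jk}=\lambda_j+\dots+\lambda_k.$$

For every $r>0$,

$$\sum_{k\ge j}\frac{\lambda_k}{r+s_{jk}^2/r}\le\int_0^\infty\frac{ds}{r+s^2/r}=\frac\pi2.$$

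Cauchy–Schwarz gives $N(f)^2\le\frac\pi2(r|f|^2+|D_jf|^2/r)$. Optimizing $r$ yields a form of Carlson's inequality [17]:

$$N(f)^2\le\pi|f|\,|D_jf|.\tag{8}$$

*1) The potential.* Regard $D_j$ as an injective map from $\mathcal H_j$ to $\mathcal Y$. On $\mathcal H_j$, let $O_j$ be the positive semidefinite operator with quadratic form $\sum_{t(\nu)\ge j}\langle b_\nu,f\rangle^2$, and let $C_j=\sum_{t(\nu)=j}b_\nu b_\nu^{\mathsf T}$. Put $\beta=\pi\sqrt{3/2}$, $\theta=1/(2\beta)$, and

$$\mathbf H_j=\begin{bmatrix}-\theta O_j&D_j^{\mathsf T}\\D_j&0\end{bmatrix},\qquad\Psi_j=\operatorname{tr}_+\mathbf H_j.$$

Here $\operatorname{tr}_+M=\max_{0\preceq\Pi\preceq I}\operatorname{tr}(\Pi M)$ is the sum of the positive eigenvalues. This formula shows that $\operatorname{tr}_+$ is subadditive and does not increase under congruence by a contraction.

Let $E:\mathcal H_j\to\mathcal H_{j+1}$ be the restriction of $R_{j+1}$, and let $\iota:\mathcal H_j\to\mathcal Y$ be the inclusion. Then $O_j-C_j=E^{\mathsf T}O_{j+1}E$ and $D_j=D_{j+1}E+\lambda_j\iota$. With $\mathbf E=\operatorname{diag}(E,I)$, this reads

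$$\mathbf H_j+\theta\begin{bmatrix}C_j&0\\0&0\end{bmatrix}=\mathbf E^{\mathsf T}\mathbf H_{j+1}\mathbf E+\lambda_j\begin{bmatrix}0&\iota^{\mathsf T}\\\iota&0\end{bmatrix}.$$

Apply $\operatorname{tr}_+$, and test the left side with the positive spectral projection $\Pi$ of $\mathbf H_j$. If $\Pi_{11}$ denotes its upper left block, we obtain

$$\Psi_j+\theta\operatorname{tr}(\Pi_{11}C_j)\le\Psi_{j+1}+n\lambda_j.\tag{9}$$

We next show that $\Pi_{11}\succeq I/4$. Drop the index $j$ and put $Z=(D^{\mathsf T}D)^{1/2}\succ0$.

*2) A square-function estimate.* The hypothesis and (8) give $\langle p,Op\rangle\le\pi|p||Zp|$. We claim that

$$Q:=\int_0^\infty e^{-sZ}Oe^{-sZ}\,ds\preceq\beta I.\tag{10}$$

This is a finite-dimensional case of an admissibility principle for analytic semigroups [18]. We prove it with the stated constant.

Put $\psi(r)=|O^{1/2}Ze^{-rZ}p|$. Then $|O^{1/2}e^{-sZ}p|\le\int_s^\infty\psi(r)\,dr$. Hardy's inequality $\int_0^\infty(\int_s^\infty\psi)^2ds\le4\int_0^\infty r^2\psi^2dr$, followed by Cauchy–Schwarz, gives

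$$\begin{aligned}\langle p,Qp\rangle&\le4\pi\int_0^\infty r^2|Ze^{-rZ}p|\,|Z^2e^{-rZ}p|\,dr\\&\le4\pi\Big(\int_0^\infty r|Ze^{-rZ}p|^2dr\Big)^{1/2}\Big(\int_0^\infty r^3|Z^2e^{-rZ}p|^2dr\Big)^{1/2}\\&=4\pi\sqrt{\tfrac14\cdot\tfrac38}\,|p|^2=\beta|p|^2.\end{aligned}$$

*3) The spectral projection.* Since $D$ is injective, every vector in $\ker\mathbf H$ has zero first component. Thus

$$\Pi_{11}=\tfrac12\big(I+(\operatorname{sgn}\mathbf H)_{11}\big),\qquad\operatorname{sgn}\mathbf H=\frac2\pi\int_0^\infty\operatorname{Re}(\mathbf H-\mathrm ir)^{-1}dr.$$

Put $M_r=rI+Z^2/r$ and $X_r=\theta M_r^{-1/2}OM_r^{-1/2}\succeq0$. By the Schur complement formula, the upper left block of $(\mathbf H-\mathrm ir)^{-1}$ is $-(\theta O+\mathrm iM_r)^{-1}$. Its real part is

$$-M_r^{-1/2}X_r(I+X_r^2)^{-1}M_r^{-1/2}\succeq-\theta M_r^{-1}OM_r^{-1}.$$

For $a,b>0$,

$$\frac2\pi\int_0^\infty\frac{r^2\,dr}{(r^2+a^2)(r^2+b^2)}=\frac1{a+b}.$$

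Comparing entries in an eigenbasis of $Z$ gives $\frac2\pi\int_0^\infty M_r^{-1}OM_r^{-1}dr=Q$. By (10),

$$\Pi_{11}\succeq\tfrac12(I-\theta Q)\succeq I/4.$$

Finally, sum (9) over $j$. Since $\Psi_0\ge0$, $\Psi_{T+1}=0$ and $\sum\lambda_j=1$,

$$\sum_\nu|b_\nu|^2=\sum_j\operatorname{tr}C_j\le4n/\theta=4\sqrt6\,\pi n.\qquad∎$$

### B. Proof of Proposition 4

*1) Passive systems.* We use the language of time-varying passive realizations [19]. In this subsection the system matrices, states and inputs refer to an auxiliary system.

A *passive system* $\mathcal S$ has finitely many steps

$$x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k+E_ku_k,$$

between Euclidean spaces, with $|x_{k+1}|^2+|y_k|^2\le|x_k|^2+|u_k|^2$. All state spaces have dimension at most $n$. The state space after the last step is zero, so the last $A_k$ is zero.

The steps carry weights $\lambda_k>0$ of total $L$, which define $N$. Let $F$ be the map from input sequences to output sequences with zero initial state. It is a contraction. Define

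$$\operatorname{cost}(\mathcal S)=\inf\sum_gN(Fg)^2,$$

where the infimum is over tight frames $\{g\}$ of the space of input sequences. We will repeatedly use $N(y)^2\le\lambda(I)|y|^2$ for $y$ supported on a set $I$ of steps with total weight $\lambda(I)$.

Let $\mathcal O_kx$ be the output from state $x$ at step $k$ with zero inputs. The map $\mathcal O_k$ is also a contraction. The first lemma is a crude estimate that will be used only for small errors.

**Lemma 1.** *If finite families $\mathcal E_k$ satisfy $\sum_{e\in\mathcal E_k}ee^{\mathsf T}\preceq I-A_kA_k^{\mathsf T}$, then*

$$\sum_k\sum_{e\in\mathcal E_k}N(\mathcal O_{k+1}e)^2\le2\pi n^2L.$$

*Proof.* Put $\tilde D_k=D_k\mathcal O_k$ and $Z_k=(\tilde D_k^{\mathsf T}\tilde D_k)^{1/2}$. By (8), a unit eigenvector $p$ of $Z_k$ with eigenvalue $s$ has $N(\mathcal O_kp)^2\le\pi s$. Expanding in an eigenbasis and using Cauchy–Schwarz gives

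$$N(\mathcal O_ke)^2\le\pi n\,e^{\mathsf T}Z_ke.$$

Also $\tilde D_k=\tilde D_{k+1}A_k+\lambda_k\mathcal O_k$. Since $\|ZA\|_*\le\frac12(\|Z^{1/2}\|_F^2+\|Z^{1/2}A\|_F^2)$,

$$\operatorname{tr}Z_k\le\|Z_{k+1}A_k\|_*+n\lambda_k\le\operatorname{tr}Z_{k+1}-\tfrac12\operatorname{tr}\big(Z_{k+1}(I-A_kA_k^{\mathsf T})\big)+n\lambda_k.$$

Summing gives $\sum_k\operatorname{tr}(Z_{k+1}(I-A_kA_k^{\mathsf T}))\le2nL$. Combine the two estimates. ∎

*2) Splitting into blocks.* For a power of two $d$, put $\epsilon_d=1/(2nd^2)$. Say that $\mathcal S$ has *type $d$* if every input space has dimension at most $2d$ and $\sigma_d(A_k)\le\epsilon_d$ for every $k$.

Partition the steps into consecutive blocks $I$. Let $\mathcal S_I$ be the system restricted to $I$, with its final state discarded, and let $F_I$ be its input-output map. A *merged system* treats each block as a single step of weight $\lambda(I)$, with its inputs restricted to a subspace. It is passive, and its state matrices are the products of the $A_k$ over the blocks.

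**Lemma 2.** *If $\mathcal S$ has type $d$, then every partition admits a merged system $\mathcal S'$ of type $d$, with input dimensions at most $d-1$, such that*

$$\operatorname{cost}(\mathcal S)\le\operatorname{cost}(\mathcal S')+\Big(\sqrt{\textstyle\sum_I\operatorname{cost}(\mathcal S_I)}+5\sqrt{dL}\Big)^2.\tag{11}$$

*Proof.* Let $k$ be the step following block $I$. Let $\mathcal R_I$ be the contraction taking inputs on $I$ to $x_k$, from zero initial state. Let $P_k$ project onto the first $d-1$ right singular vectors of $A_k$, or onto the whole state space if its dimension is smaller. Put $\mathcal K_I=\operatorname{range}(\mathcal R_I^{\mathsf T}P_k)$. For the last block put $\mathcal K_I=0$.

Use the $\mathcal K_I$ as the input spaces of $\mathcal S'$. Multiplication by contractions does not increase $\sigma_d$, so $\mathcal S'$ has type $d$. By Cauchy–Schwarz, $N$ is at most its counterpart for the merged steps. A frame for $\mathcal S'$ therefore covers $\bigoplus_I\mathcal K_I$ at no extra cost.

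To cover the complement, take a tight frame $\{g\}$ for each $\mathcal S_I$, and replace $g$ by $g'=g-P_{\mathcal K_I}g$. The output $Fg'$ differs from $F_Ig$ by three terms. We bound the sum of $N(\cdot)^2$ for each term over all $I$ and $g$.

- On $I$, the correction is $-F_IP_{\mathcal K_I}g$. The sum is at most $\sum_I\lambda(I)\dim\mathcal K_I\le dL$.
- At the following step $k$, the output has norm at most $|\mathcal R_Ig'|$. Moreover,
$$\|\mathcal R_I\|_F^2\le\|A_{k-1}\|_F^2+\|B_{k-1}\|_F^2\le(d-1+n\epsilon_d^2)+2d\le3d.$$
The sum is at most $3dL$.
- After step $k$, the output is $\mathcal O_{k+1}e$, where $e=A_k\mathcal R_Ig'$. Since $P_k\mathcal R_Ig'=0$,
$$\sum_gee^{\mathsf T}\preceq A_k(I-P_k)A_k^{\mathsf T}\preceq\frac{\epsilon_d^2}{1-\epsilon_d^2}(I-A_kA_k^{\mathsf T}).$$
The scalar factor is at most $1/(3n^2)$. By Lemma 1, the sum is at most $2\pi L/3$.

Minkowski's inequality and $1+\sqrt3+\sqrt{2\pi/3}<5$ give (11). ∎

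If every block has total input dimension at most $2d$, then $\operatorname{cost}(\mathcal S_I)\le2d\lambda(I)$. In that case (11) gives

$$\operatorname{cost}(\mathcal S)\le\operatorname{cost}(\mathcal S')+42dL.\tag{12}$$

*3) Removing slowly decaying directions.*

**Lemma 3.** *Let $\mathcal S$ have type $d=2c$ and input dimensions at most $d$. Let $I=\{s,\dots,t\}$, where either $t=s$ or $\sigma_c(A_{t-1}\cdots A_s)\ge1/2$. Then there is a system $\bar{\mathcal S}_I$ of type $c$, with the same weights, such that*

$$\sqrt{\operatorname{cost}(\mathcal S_I)}\le\sqrt{\operatorname{cost}(\bar{\mathcal S}_I)}+\sqrt{2d\lambda(I)}.$$

*Proof.* If $t=s$, then $\mathcal S_I$ already has type $c$. Otherwise put $\Phi_k=A_{k-1}\cdots A_s$, with $\Phi_s$ the identity. Choose a $c$-dimensional space $\mathcal V$ on which $|\Phi_tv|\ge|v|/2$, and put $\mathcal V_k=\Phi_k\mathcal V$. Since all $A_k$ are contractions, $\Phi_k|_{\mathcal V}$ is bounded below by $1/2$ for $k\le t$. The same holds for $A_k|_{\mathcal V_k}$ when $k<t$.

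Define $\bar{\mathcal S}_I$ by compressing the state spaces to $\mathcal V_k^\perp$. This system is passive. Because $A_k\mathcal V_k=\mathcal V_{k+1}$, its state is exactly $P_{\mathcal V_k^\perp}x_k$. The two outputs thus differ by $C_kP_{\mathcal V_k}x_k$. The map from inputs to $x_k$ is a contraction, so

$$\|F_I-\bar F_I\|_F^2\le\sum_{k\in I}\|C_kP_{\mathcal V_k}\|_F^2\le4\sum_{k\in I}\|C_k\Phi_k|_{\mathcal V}\|_F^2\le4c.$$

The last inequality follows from passivity. Minkowski's inequality proves the cost estimate.

To verify the type, let $k<t$ and suppose that $\sigma=\sigma_c(\bar A_k)>0$. Take a $c$-dimensional space $\mathcal W\subset\mathcal V_k^\perp$ on which $\bar A_k$ is bounded below by $\sigma$. The space $\mathcal V_k\oplus\mathcal W$ has dimension $d$, so it contains a unit vector $v+w$ with $|A_k(v+w)|\le\epsilon_d\le1/8$. Consequently

$$\sigma|w|\le\epsilon_d,\qquad |v|/2\le\epsilon_d+|w|.$$

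If $|w|<1/4$, then $|v|\le3/4$, which contradicts $|v|^2+|w|^2=1$. Hence $\sigma\le4\epsilon_d=\epsilon_c$. ∎

*4) Recursion.* Let $\gamma_d$ be the supremum of $\operatorname{cost}(\mathcal S)/(dL)$ over systems of type $d$, and put $h=\log_2(2n)$. For $d=1$, apply (12) with singleton blocks. The merged system has no inputs, so $\gamma_1\le42$.

Now let $2\le d=2c\le2n$. We perform three operations.

First, apply (12) with singleton blocks. This reduces the input dimensions to at most $d-1$, at cost $42dL$.

Second, form blocks from left to right. End a block as soon as the product of its state matrices has $\sigma_c<1/2$. The last block ends because the last state matrix is zero. Lemma 3 applies to every block, so the second term in (11) is at most

$$dL\big(\sqrt{\gamma_c/2}+\sqrt2+5\big)^2.$$

Every state matrix of the merged system now has $\sigma_1\cdots\sigma_c\le1/2$.

Third, merge consecutive pairs of steps $q=\lceil\log_2(3n^2)\rceil$ times, leaving a final unpaired step alone when necessary. By (12), this costs at most $42q\,dL$. Each resulting state matrix, except the last one, is a product of $2^q$ of the previous matrices. The quantity $\sigma_1\cdots\sigma_c$ is the norm of the $c$-th exterior power, so it is submultiplicative. Therefore

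$$\sigma_c\le2^{-2^q/c}\le2^{-3n}\le1/(2n^3)\le\epsilon_c.$$

The remaining system has type $c$, and its cost is at most $\gamma_cdL/2$.

Adding these costs and using $q\le2h+1$ gives

$$\gamma_d\le\gamma_c+10\sqrt{\gamma_c}+42(q+2)\le\gamma_c+10\sqrt{\gamma_c}+210h.$$

Since $10\sqrt{492}+210<440$, induction on $\ell$ gives

$$\gamma_{2^\ell}\le42+440h\ell<492h^2\qquad(0\le\ell\le h).$$

A passive system with input dimensions at most $n$ has type $d$ for the power of two with $n<d\le2n$. For every such system,

$$\operatorname{cost}(\mathcal S)<984\,nh^2L.\tag{13}$$

*5) Application to $\mathcal N_0$.* Put $\mathcal B_k=\mathcal N_k\ominus\mathcal N_{k+1}$, so that $\mathcal N_0=\bigoplus_k\mathcal B_k$. If $f\in\mathcal B_k$, then $R_{k+1}f$ is orthogonal to $\mathcal N_{k+1}$ and to $\mathcal U_{k+1}\subset\mathcal X_k$. Thus $R_{k+1}f\in\mathcal H_{k+1}$.

The time-$k$ components of $\mathcal X_k$ fill $\mathcal Y_k$. Hence a vector of $\mathcal B_k$ supported only at time $k$ is zero. It follows that $R_{k+1}$ is injective on $\mathcal B_k$, and $\dim\mathcal B_k\le n$.

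Consider the system with states $x_k\in\mathcal H_k$, inputs $u_k\in\mathcal B_k$, and

$$y_k=(x_k+u_k)_k,\qquad x_{k+1}=R_{k+1}(x_k+u_k).$$

It is passive because $\mathcal H_k\perp\mathcal B_k$. From zero initial state its output sequence is $\sum_ku_k$, so $F$ is an isometry onto $\mathcal N_0$. By (13) with $L=1$, the image under $F$ of a suitable tight frame has the required bound. ∎

## References

[1] A. T. Abdul, A. D. Saravanos and E. A. Theodorou, "Scaling robust optimization for swarms: A distributed perspective," arXiv:2508.11799, 2025.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, 2004.

[3] A. Ben-Tal, S. Boyd and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

[4] P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

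[5] G. Kotsalis, G. Lan and A. Nemirovski, "Convex optimization for finite-horizon robust covariance control of linear stochastic systems," *SIAM J. Control Optim.*, vol. 59, 2021.

[6] D. Bertsimas, D. A. Iancu and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, 2010.

[7] K. Murthy and D. Padmanabhan, "Optimality of affine policies in distributionally robust constrained linear control," arXiv:2612.05120, 2026.

[8] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[9] A. Ben-Tal, O. El Housni and V. Goyal, "A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization," arXiv:1801.06751, 2018.

[10] S. Thomä, G. Walther and M. Schiffer, "Designing tractable piecewise affine policies for multi-stage adjustable robust optimization," arXiv:2207.00403, 2022.

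[11] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[12] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[13] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator I-A: Signal bound finite horizon solution," arXiv:2601.10867, 2026.

[14] M. A. Rotea, "The generalized $H_2$ control problem," *Automatica*, vol. 29, 1993.

[15] B. Grünbaum, "Projection constants," *Trans. Amer. Math. Soc.*, vol. 95, 1960.

[16] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[17] F. Carlson, "Une inégalité," *Ark. Mat. Astr. Fys.*, vol. 25B, 1934.

[18] C. Le Merdy, "The Weiss conjecture for bounded analytic semigroups," *J. London Math. Soc.*, vol. 67, 2003.

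[19] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.
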